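\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lW}{\lambda_{\bm W}}
\newcommand{\lH}{\lambda_{\bm H}}
\newcommand{\lb}{\lambda_{\bm b}}
\newcommand{\hk}{\bm h_i^{(k)}}
\newcommand{\wb}{\bar{\bm w}}
\newcommand{\hb}{\bar{\bm h}}

\title{Neural Collapse with BCE: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Xiao and Shen (2025) state that every global minimizer of the regularized
binary cross-entropy (BCE) loss with free features exhibits neural collapse (NC)
around the origin, provided that the feature dimension $d$ and the number of
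classes $K$ satisfy $d\ge K-1$. As printed, this theorem is false, and we give a
counterexample. We prove its full conclusion, for all $d\ge K-1$, at every global
minimizer whose mean classifier is orthogonal to its mean feature. The conclusion
implies this condition, so no valid case is lost. The proof consists of Jensen's
inequality and one completed square. We then show that the condition is automatic
when the bias decay is at most an explicit threshold. For $d\ge K$ the threshold
is sharp, and the same argument describes all minimizers beyond it.
\end{abstract}

\section{Introduction}

The BCE loss treats a task with $K\ge2$ classes as $K$ binary tasks. Take
classifier vectors $\bm w_1,\dots,\bm w_K\in\R^d$ and biases $b_1,\dots,b_K$.
A feature $\bm h$ from class $k$ has decision scores $z_j=\bm w_j^T\bm h-b_j$,
of which $z_k$ is called \emph{positive} and the others \emph{negative}. Its loss is
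\begin{equation}
 \ell(-z_k)+\sum_{j\ne k}\ell(z_j),\qquad \ell(x)=\log(1+\e^x).
\end{equation}

The main theorem of \citet{li2025} asserts that minimizing this loss with weight
decay places the features and classifiers on a regular simplex centered at the
origin. Their argument has five lemmas, uses an identity for critical points from
\citet{zhu2021}, and tunes four auxiliary constants. One of these constants is
given an inadmissible sign, and the statement itself needs a further hypothesis.

We therefore ask two questions. \textbf{Q1.} Is there a short proof that covers
every case in which the asserted conclusion is true? \textbf{Q2.} Which decay
parameters produce these cases? We make three contributions.
\begin{enumerate}
\item[(1)] We bound the loss by a function of three averages and read NC off the
equality case. This answers Q1 (Theorem~\ref{thm:main}).
\item[(2)] We find a threshold on the bias decay that is sufficient for $d\ge K-1$
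and necessary for $d\ge K$ (Theorem~\ref{thm:threshold}).
\item[(3)] We disprove the unrestricted statement, also in dimension $d=K-1$
(Proposition~\ref{prop:false}).
\end{enumerate}
The proofs use no result from the cited papers.

\section{Related works}

\subsection{BCE and Sigmoid losses}
The argument closest to ours is that of \citet{lee2024}, who study the Sigmoid
contrastive loss for unit vectors with a fixed scalar bias. They apply Jensen's
inequality separately to positive and negative pairs, and their optimizers are two
copies of a simplex shifted in opposite directions. Both the Jensen step and this
geometry reappear below. In our problem the norms and the $K$ biases are also
variables, and all are penalized. \citet{li2026} prove NC for a class-wise averaged
BCE loss with unit vectors and unpenalized biases, and remark that alignment fails
if the biases are removed. Their model has no weight decay, so our counterexample
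does not affect that result. We know of no earlier correction or second proof of
the theorem of \citet{li2025}.

\subsection{Neural collapse}
NC, discovered by \citet{papyan2020}, includes three geometric properties.
\begin{itemize}
\item \textbf{NC1}: all features of one class coincide.
\item \textbf{NC2}: the centered class means form a regular simplex, also called a
simplex equiangular tight frame (ETF).
\item \textbf{NC3}: the classifiers are proportional to the centered class means.
\end{itemize}
For cross-entropy (CE) and related losses, it is standard to prove these properties
through the equality case of a lower bound \citep{lu2022,zhu2021,zhou2022all}, and
we do the same. Our completed square is a form of the AM--GM step used in such
proofs, which also underlies the nuclear-norm relaxation \citep{thram2022}. We
adapt it by giving independent signs to the centered classifiers and to their mean.
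For the squared loss, \citet{zhou2022mse} found a threshold in the bias decay beyond
which the simplex leaves the origin; see also \citet{massion2026}.
Theorem~\ref{thm:threshold} is a BCE counterpart of their result.

\section{Main results}

\subsection{Preliminary}
Each class has $n$ samples, and $N=nK$. The matrix $\bm W\in\R^{K\times d}$ has
rows $\bm w_k^T$, the matrix $\bm H\in\R^{d\times N}$ has columns $\hk$, and
$\bm b=(b_1,\dots,b_K)^T$. All three are free variables. With
$z_{jki}=\bm w_j^T\hk-b_j$, the objective is
\begin{equation}\label{eq:f}
 f(\bm W,\bm H,\bm b)=\frac1N\sum_{k,i}\Big[\ell(-z_{kki})+\sum_{j\ne k}\ell(z_{jki})\Big]
 +\frac{\lW}2\|\bm W\|_F^2+\frac{\lH}2\|\bm H\|_F^2+\frac{\lb}2\|\bm b\|^2,
\end{equation}
where $\lW,\lH>0$ and $\lb\ge0$. The function $\ell$ is positive, strictly
increasing and strictly convex, with derivative $\sigma(x)=1/(1+\e^{-x})$. We write
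\[
 \gamma=\sqrt{\frac{\lW}{n\lH}},\qquad \mu=\sqrt{n\lW\lH},\qquad
 \wb=\frac1K\sum_k\bm w_k,\qquad \hb=\frac1N\sum_{k,i}\hk .
\]

\subsection{Neural collapse with BCE loss}
We first recall the published statement.

\begin{claim}[{\citealp[Theorem 3.2]{li2025}}]\label{claim}
If $d\ge K-1$, every global minimizer of $f$ satisfies, with $\rho=\|\bm W\|_F^2$,
\begin{gather}
 \|\bm w_1\|=\dots=\|\bm w_K\|,\qquad
 \bm W\bm W^T=\frac{\rho}{K-1}\Big(\bm I_K-\frac1K\bm1\bm1^T\Big),\label{eq:etf}\\
 \hk=\gamma\bm w_k\ \text{ for all }k,i,\qquad
 \sum_k\hk=\bm0\ \text{ for all }i,\qquad \bm b=b^\star\bm1,\label{eq:dual}
\end{gather}
where $b^\star$ is the unique solution of
\begin{equation}\label{eq:bias}
 \sigma\Big(b-\frac{\gamma\rho}K\Big)
 -(K-1)\,\sigma\Big(-b-\frac{\gamma\rho}{K(K-1)}\Big)+K\lb b=0 .
\end{equation}
\end{claim}

The source prints $\bm W^T\bm W$ for the $K\times K$ Gram matrix and divides it by
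$\|\bm w_k\|^2$. In (\ref{eq:etf}) we have corrected the transposition and cleared
the denominator, which can vanish.

\begin{theorem}\label{thm:main}
Let $d\ge K-1$. A global minimizer of $f$ satisfies (\ref{eq:etf})--(\ref{eq:bias})
if and only if $\wb^T\hb=0$.
\end{theorem}

To decide when this happens, put $\kappa=\min\{1,K\mu\}$, $q_0=\mu+\kappa/K$, and
\begin{equation}\label{eq:T}
 \tau(x)=\frac{\sigma^{-1}(\kappa-x)-(K-1)\sigma^{-1}(x)}K\quad(0<x<\kappa),\qquad
 T=\begin{cases}\tau(q_0),&q_0<\kappa,\\ 0,&q_0\ge\kappa.\end{cases}
\end{equation}
For $K=2$ this gives $T=0$. In the usual regime $K\ge3$, $K\mu<1$, it gives
\[
 T=\frac1K\log\frac{(K-2)\mu}{1-(K-2)\mu}+\frac{K-1}K\log\frac{1-2\mu}{2\mu}.
\]

\begin{theorem}\label{thm:threshold}
Let $d\ge K-1$.
\begin{enumerate}
\item[(a)] If $\lb T\le\mu$, in particular if $\lb=0$ or $K=2$, then every global
minimizer of $f$ satisfies (\ref{eq:etf})--(\ref{eq:bias}).
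\item[(b)] If $\lb T>\mu$ and $d\ge K$, then none does. Instead, at every global
minimizer the matrix of centered classifiers $\bm u_k=\bm w_k-\wb$ satisfies
(\ref{eq:etf}), with $\rho$ its own squared norm, and for all $k,i$,
\[
 \hk=\gamma(\bm u_k-\wb),\qquad \wb^T\bm u_k=0,\qquad
 \gamma\|\wb\|^2=T-\frac{\mu}{\lb},\qquad \bm b=\frac{\mu}{\lb}\bm1 .
\]
\end{enumerate}
In both cases global minimizers exist, and the simplex has nonzero size exactly
when $K\mu<1$.
\end{theorem}

Both theorems are proved in full in the supplementary material. The failure of
Claim~\ref{claim} can also be checked directly.

\begin{proposition}\label{prop:false}
Let $K=10$, $n=1$, $\lW=\lH=1/20$ and $\lb=1$. For every $d\ge9$, the function $f$
has global minimizers, and none satisfies (\ref{eq:etf})--(\ref{eq:dual}).
\end{proposition}

\begin{proof}
Minimizers exist because $f$ is continuous and coercive. At a point satisfying
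(\ref{eq:etf})--(\ref{eq:dual}), write $s=\|\bm w_k\|^2$ and $\bm b=b\bm1$. Since
$\gamma=1$, $\ell>0$ and $\ell(x)\ge\log2+x/2$,
\[
 f=\ell(b-s)+9\,\ell\Big(-b-\frac s9\Big)+\frac s2+5b^2
 \ge9\log2-\frac92b+5b^2\ge9\log2-\frac{81}{80}>5.2 .
\]
Now take a unit vector $\bm v$, let every classifier be $\bm v$ and every feature
be $-\bm v$, and let $\bm b=\bm0$. This point has
$f=\ell(1)+9\ell(-1)+\frac12<4.7$.
\end{proof}

\paragraph{The classifier bias.}
BCE has $K-1$ negative terms for each positive term, so it can gain by lowering all
scores together. This can be done by raising the common bias $b$, at cost
$K\lb b^2/2$, or by making $\wb^T\hb$ negative, at cost $K\mu|\wb^T\hb|$. The
second way is cheaper at the margin once $\lb b>\mu$, which explains the threshold.
CE is unchanged by a common shift of the scores and has no such effect.

\paragraph{The decision scores.}
In case (b) with $K\mu<1$, the proof of Lemma~\ref{lem:scalar} gives the scores
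without bias. For $j\ne k$ they are
\begin{equation}\label{eq:scores}
 s_{\rm pos}=\bm w_k^T\hk=\frac{\mu}{\lb}-\sigma^{-1}\big((K-2)\mu\big),\qquad
 s_{\rm neg}=\bm w_j^T\hk=\frac{\mu}{\lb}+\sigma^{-1}(2\mu).
\end{equation}
Claim~\ref{claim} would instead require $s_{\rm neg}=-s_{\rm pos}/(K-1)$.

\section{Experiments}
We ran no new experiments, but the supplementary material of \citet{li2025} offers
an illustration. It reports ResNet18 on MNIST with $\lW=\lH=5\times10^{-4}$ and
varying $\lb$. Using their substitution $n=(\text{batch size})/K=12.8$, we get
$\mu\approx1.789\times10^{-3}$ and a threshold $\mu/T\approx3.85\times10^{-4}$.
Table~\ref{tab} lists all AdamW runs of that experiment above the threshold. They
are close to (\ref{eq:scores}) and far from $s_{\rm neg}=-s_{\rm pos}/9$. The SGD
runs behave similarly for the three largest decays, but not for
$\lb=5\times10^{-4}$, where the bias starts at $10$ and ends at $4.84$.

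\begin{table}[ht]
\centering
\caption{Values from Theorem~\ref{thm:threshold}(b) and means reported by \citet{li2025}.}
\label{tab}
\begin{tabular}{c|cc|cc|cc}
\hline
 &\multicolumn{2}{c|}{bias}&\multicolumn{2}{c|}{$s_{\rm pos}$}&\multicolumn{2}{c}{$s_{\rm neg}$}\\
$\lb$&theory&reported&theory&reported&theory&reported\\ \hline
$5\times10^{-1}$&0.0036&0.0036&4.236&4.2399&$-5.626$&$-5.6315$\\
$5\times10^{-2}$&0.0358&0.0358&4.268&4.2698&$-5.594$&$-5.5977$\\
$5\times10^{-3}$&0.3578&0.3577&4.590&4.5928&$-5.272$&$-5.2753$\\
$5\times10^{-4}$&3.5777&3.5514&7.810&7.7870&$-2.052$&$-2.0822$\\ \hline
\end{tabular}
\end{table}

\section{Discussion}

\paragraph{The gap in the earlier proof.}
The third lemma in the proof of \citet{li2025} uses
$\bm u^T\bm v\ge-\frac c2\|\bm u\|^2-\frac1{2c}\|\bm v\|^2$, which is valid for
$c>0$. It later substitutes $c=c_4=-\gamma$, for which the inequality is reversed.

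\paragraph{The dimension $d=K-1$.}
Theorems~\ref{thm:main} and~\ref{thm:threshold}(a) include this dimension, and
Proposition~\ref{prop:false} shows that a restriction is needed there too. However,
a nonzero simplex then leaves no orthogonal direction for the shift. We do not
determine which parameters with $\lb T>\mu$ still give $\wb^T\hb=0$ when $d=K-1$.

\section{Conclusions}
NC for the BCE loss follows from Jensen's inequality and one completed square. For
$d\ge K$ and $K\mu<1$, the optimal features and classifiers always form aligned
regular simplices after centering. They are centered at the origin, as
Claim~\ref{claim} asserts, exactly when $\lb T\le\mu$.

\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:main}}

Put $\bm u_k=\bm w_k-\wb$. The \emph{averages} of a point $(\bm W,\bm H,\bm b)$ are
\[
 s=\frac1N\sum_{k,i}\bm u_k^T\hk,\qquad m=\wb^T\hb,\qquad b=\frac1K\sum_kb_k .
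\]
Lemma~\ref{lem:bound} below shows that $f$ is at least
\begin{equation}\label{eq:Phi}
 \Phi(s,m,b)=\ell(b-m-s)+(K-1)\,\ell\Big(m-b-\frac s{K-1}\Big)
 +K\mu\big(|s|+|m|\big)+\frac{K\lb}2b^2,
\end{equation}
and Lemma~\ref{lem:equal} describes equality. Since $\ell$ is strictly increasing,
\begin{equation}\label{eq:flip}
 \Phi(s,m,b)>\Phi(|s|,m,b)\qquad\text{if }s<0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Property (\ref{eq:dual}) gives $\hb=\bm0$, so the condition is necessary.

Conversely, take a global minimizer with value $f^\star$ and averages $(s,0,b)$.
By Lemma~\ref{lem:equal}, $\Phi(|s|,0,b')$ is a value of $f$ for every $b'\in\R$.
Together with Lemma~\ref{lem:bound} and (\ref{eq:flip}), this gives
\[
 f^\star\ge\Phi(s,0,b)\ge\Phi(|s|,0,b)\ge\inf_{b'}\Phi(|s|,0,b')\ge f^\star .
\]
Equality holds throughout, so $s\ge0$. Lemma~\ref{lem:equal} with $m=0$ now gives
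$\wb=\bm0$, hence (\ref{eq:etf}) and (\ref{eq:dual}), with $b^\star=b$ and
$s=\gamma\rho/K$. Finally, $b$ minimizes $\Phi(s,0,\cdot)$. The derivative of this
function is the left side of (\ref{eq:bias}). It is strictly increasing, so $b$ is
its only zero.
\end{proof}

\begin{lemma}\label{lem:bound}
Every point with averages $(s,m,b)$ satisfies $f\ge\Phi(s,m,b)$.
\end{lemma}

\begin{proof}
The positive scores have mean $s+m-b$, and all $NK$ scores have mean $m-b$. So the
negative scores have mean $m-b-s/(K-1)$. Jensen's inequality, applied to the
positive and to the negative scores, gives the first two terms of (\ref{eq:Phi}).
The last term comes from $\|\bm b\|^2\ge Kb^2$.

For signs $\varepsilon,\delta\in\{\pm1\}$ we have
$\sum_k\|\varepsilon\bm u_k+\delta\wb\|^2=\|\bm W\|_F^2$, because
$\sum_k\bm u_k=\bm0$. Also $n\lH\gamma^2=\lW$ and $N\lH\gamma=K\mu$. Expanding the
square therefore verifies
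\begin{equation}\label{eq:square}
 \frac{\lW}2\|\bm W\|_F^2+\frac{\lH}2\|\bm H\|_F^2
 =K\mu(\varepsilon s+\delta m)
 +\frac{\lH}2\sum_{k,i}\big\|\hk-\gamma(\varepsilon\bm u_k+\delta\wb)\big\|^2 .
\end{equation}
Choosing $\varepsilon s=|s|$ and $\delta m=|m|$ gives the remaining term.
\end{proof}

\begin{lemma}\label{lem:equal}
Let $s\ge0\ge m$ and $b\in\R$. A point has averages $(s,m,b)$ and value
$f=\Phi(s,m,b)$ if and only if, for all $i$ and all $j\ne k$,
\begin{gather}
 \hk=\gamma(\bm u_k-\wb),\qquad \gamma\|\wb\|^2=-m,\qquad \wb^T\bm u_k=0,\label{eq:S1}\\
 \gamma\|\bm u_k\|^2=s,\qquad \gamma\,\bm u_j^T\bm u_k=-\frac s{K-1},\qquad b_k=b.\label{eq:S2}
\end{gather}
Such a point exists if $d\ge K$, and also if $d=K-1$ and $m=0$.
\end{lemma}

\begin{proof}
Suppose that equality holds in Lemma~\ref{lem:bound}. Then the squares in
(\ref{eq:square}) vanish for $(\varepsilon,\delta)=(1,-1)$. So
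$\hk=\gamma(\bm u_k-\wb)$, and $m=\wb^T\hb=-\gamma\|\wb\|^2$. Since $\ell$ is
strictly convex, equality in Jensen's inequality gives
\begin{equation}\label{eq:two}
 z_{kki}=s+m-b,\qquad z_{jki}=-\frac s{K-1}+m-b\quad(j\ne k).
\end{equation}
Averaging the $K$ scores of one sample yields $\wb^T\hk=m$, that is,
$\wb^T\bm u_k=0$. This proves (\ref{eq:S1}), which in turn implies
\begin{equation}\label{eq:sym}
 z_{jki}=\gamma\,\bm u_j^T\bm u_k+m-b_j\qquad\text{for all }j,k,i.
\end{equation}
By (\ref{eq:two}) we have $z_{jki}=z_{kji}$, so (\ref{eq:sym}) forces $b_j=b_k$.
Comparing (\ref{eq:two}) with (\ref{eq:sym}) now gives (\ref{eq:S2}).

Conversely, (\ref{eq:S1}) and (\ref{eq:S2}) give the averages $(s,m,b)$, equal
biases, vanishing squares in (\ref{eq:square}), and, through (\ref{eq:sym}), the
scores (\ref{eq:two}). So every inequality in Lemma~\ref{lem:bound} is an equality.

For existence, take
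$\bm u_k=\sqrt{\frac{Ks}{\gamma(K-1)}}\,(\bm e_k-\frac1K\bm1)$, where the $\bm e_k$
are the standard basis of $\R^K$. These vectors sum to zero and lie in
$\bm1^\perp\cong\R^{K-1}$, which we embed isometrically in $\R^d$. Take $\wb$
orthogonal to them, with $\gamma\|\wb\|^2=-m$. This needs a further dimension only
if $m\ne0$. Set $\bm w_k=\bm u_k+\wb$, $\hk=\gamma(\bm u_k-\wb)$ and $\bm b=b\bm1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By Lemma~\ref{lem:scalar} below, $\Phi$ has a minimizer with $s\ge0\ge m$, and
$m=0$ in case (a). In both cases, Lemmas~\ref{lem:bound} and~\ref{lem:equal} then
show that $f$ attains its minimum and that $\min f=\min\Phi$. So at every global
minimizer of $f$, the averages minimize $\Phi$ and $f=\Phi(s,m,b)$.

In case (a) we get $m=0$, and Theorem~\ref{thm:main} applies. In case (b) we get
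$b=\mu/\lb$ and $m=b-T<0$. This rules out (\ref{eq:dual}), and
(\ref{eq:S1})--(\ref{eq:S2}) give the stated description. In both cases
$\gamma\|\bm u_k\|^2=s$, which is positive exactly when $K\mu<1$.
\end{proof}

\begin{lemma}\label{lem:scalar}
The function $\Phi$ attains its minimum on $\R^3$. Every minimizer has
$s\ge0\ge m$, with $s>0$ exactly when $K\mu<1$. If $\lb T\le\mu$, then $m=0$.
Otherwise $b=\mu/\lb$ and $m=b-T<0$.
\end{lemma}

\begin{proof}
All terms of $\Phi$ are nonnegative. On a sublevel set, the third term bounds $s$
and $m$, and the first two then bound $b$, since $\ell(x)\ge x$. So a minimizer
exists. Fix one. It has $s\ge0$ by (\ref{eq:flip}). Put
\[
 p=\sigma(b-m-s),\qquad q=\sigma\Big(m-b-\frac s{K-1}\Big).
\]

\emph{Vary $s$.} The two arguments of $\sigma$ sum to $-Ks/(K-1)$. Hence
$p+q\le1$, with equality exactly when $s=0$. The right derivative of $\Phi$ in $s$
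is $K\mu-p-q$. It is nonnegative, and it is zero if $s>0$. Thus $p+q=\kappa$, and
$s>0$ exactly when $K\mu<1$. Eliminating $s$ from the definitions of $p$ and $q$
gives
\begin{equation}\label{eq:tau}
 b-m=\tau(q).
\end{equation}

\emph{Vary $b$.} We get $p-(K-1)q+K\lb b=0$, that is,
\begin{equation}\label{eq:q}
 \lb b=q-\kappa/K>-\mu .
\end{equation}

\emph{Vary $m$ and $b$ together.} Adding $t$ to both leaves the first two terms of
$\Phi$ unchanged, so $t=0$ minimizes $\mu|m+t|+\frac{\lb}2(b+t)^2$. Hence
$\lb b\le\mu$, and $\lb b=-\mu\operatorname{sgn}m$ if $m\ne0$. By (\ref{eq:q}), it
follows that $m\le0$ and $q\le q_0$, with $q=q_0$ if $m<0$.

If $q_0\ge\kappa$, then $q<\kappa\le q_0$ forces $m=0$, as required since $T=0$.
Suppose that $q_0<\kappa$, so that $T=\tau(q_0)$, and note that $\tau$ is
decreasing.
\begin{itemize}
\item If $m=0$, then (\ref{eq:tau}) gives $b=\tau(q)\ge T$. So
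$\lb T\le\lb b\le\mu$.
\item If $m<0$, then $\lb b=\mu$, and (\ref{eq:tau}) gives $T=b-m>b$. So
$\lb T>\mu$.
\end{itemize}
These two cases are exhaustive, which proves the lemma. In the second case with
$K\mu<1$, we have $q=2\mu$ and $p=(K-2)\mu$, which gives (\ref{eq:scores}).
\end{proof}

\end{document}
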